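\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}

\def\cd{{\mathcal D}}
\def\ch{{\mathcal H}}
\def\cl{{\mathcal L}}
\def\ca{{\mathcal A}}
\def\cb{{\mathcal B}}
\def\br{{\mathbb R}}
\def\bc{{\mathbb C}}
\def\f{\varphi}
\def\eps{\varepsilon}
\def\la{\lambda}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]

\begin{document}

\noindent{\LARGE\textbf{\textsf{On monotone metrics and the duality of uniformly convex spaces}}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Wigner-Yanase-Dyson metrics with $0<p<1$ can be pulled back from the duality of non-commutative $L^{1/p}$ spaces. We study this construction for arbitrary embeddings into an arbitrary uniformly convex space, one space serving for matrices of all sizes. First, a continuous pairing of faithful states that is given by bounded embeddings and is invariant under reversible channels depends only on the Nussbaum-Szko\l a distributions. Thus a classical pairing has at most one such quantum extension. Second, every monotone metric, including the BKM and RLD metrics, is up to a constant factor pulled back through the duality map of a uniformly convex space, by a pairing that obeys the data processing inequality. Third, if on probability vectors the pairing must also be a sum of homogeneous terms over the outcomes, the metrics obtained are exactly those whose operator monotone function is positive and H\"older continuous at the origin.

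Key words and phrases: Monotone metrics, uniformly convex spaces, duality map, Nussbaum-Szko\l a distributions, Wigner-Yanase-Dyson information.
\end{abstract}

\section{Introduction}

On density matrices the place of Fisher information is taken by a family of Riemannian metrics, the monotone metrics, which Petz (1996) parametrised by operator monotone functions $f$. Among them the Wigner-Yanase-Dyson (WYD) metrics
$$
g_\rho(A,B)=\frac{1}{p(1-p)}\,\frac{\partial^2}{\partial s\,\partial t}
\Tr\big((\rho+sA)^p(\rho+tB)^{1-p}\big)\Big|_{s=t=0},\qquad -1\le p\le2,
$$
arise by pairing two embeddings of the state space. The limits $p=0,1$ give the Bogoliubov-Kubo-Mori (BKM) metric, and $p=-1,2$ give the right logarithmic derivative (RLD) metric. Hasegawa and Petz (1997) showed that no other monotone metric is paired when the embeddings are scalar functions of $\rho$, and Gibilisco and Isola (2004) removed a boundary hypothesis from that theorem. Grasselli (2004) and Jen\v cov\'a (2003) gave related characterisations, starting from the power embeddings or from quasi-entropies.

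Gibilisco and Isola (1999, 2004) also proposed a geometric source for the pairing. A map $\f$ from states to the unit sphere of a Banach space with duality map $J$ yields a function of two states
$$
K(\rho,\sigma)=\langle\f(\rho),J\f(\sigma)\rangle .
$$
They call its mixed second derivative the dualised pull-back. The uniformly convex space $L^{1/p}$ gives the WYD metric for $0<p<1$. The other values of $p$ were left out, and for the BKM metric they conjectured that the non-reflexive Zygmund spaces could be used.

Our purpose is to find out what this construction gives when neither the space nor the embedding is prescribed. We ask that one space serve for all matrix sizes, and that $K$ be continuous and unchanged by channels which are reversible on the two states. There are three results.

\begin{itemize}
\item[(1)] For bounded maps into a uniformly convex space and its dual, $K(\rho,\sigma)$ equals the value of $K$ on the two probability vectors which Nussbaum and Szko\l a (2009) attached to $\rho,\sigma$ (Theorem \ref{reduction}). The same holds in any reflexive space if the maps identify $\rho$ with $\rho\otimes\frac12 1_2$. In particular $\Tr\rho^p\sigma^{1-p}$ is the only extension of Amari's classical pairing which such spaces can carry.
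\item[(2)] Every monotone metric is, up to a factor, a dualised pull-back from a uniformly convex space, with $K$ increasing under all channels (Theorem \ref{all}). For the BKM and RLD metrics no Hilbert space can do this.
\item[(3)] Suppose that on probability vectors $K$ must also have the form $\sum_x\kappa(P_x,Q_x)$ with $\kappa$ homogeneous, as it has in $L^{1/p}$. Then a metric is obtained if and only if $f(0)>0$ and $f(x)-f(0)=O(x^\delta)$ for some $\delta>0$. For bounded pairings in reflexive spaces, taken as in (1), the condition becomes $f(0)>0$ (Theorem \ref{trace}).
\end{itemize}

The proof of (1) starts from the double limit criterion of Grothendieck (1952). It is known that non-commutativity can prevent the exchange of limits, see Marcolino Nhany (1997) and Farah, Hart and Sherman (2013), and our arrangement of Pauli matrices is of the kind used in the latter paper. The new point is that the resulting obstructions remove all dependence on the two states beyond their Nussbaum-Szko\l a distributions. In (2) and (3) we use the spirals $x^{1/2+it}$, which describe homogeneous Hilbertian distances in the commutative case (Fuglede (2005), Hein and Bousquet (2005)).

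Section 2 introduces invariant pairings. Section 3 collects facts on monotone metrics, and section 4 the tools from Banach space theory. Result (1) is proved in section 5, and results (2) and (3) in section 6.

\section{Invariant duality pairings}

Let $\cd^1_n$ be the manifold of strictly positive matrices of trace one in $M_n$, and let $\cd$ be the disjoint union of all $\cd^1_n$. Its elements are called states. Strictly positive probability vectors are identified with diagonal states, and $\tau_N=N^{-1}1_N$. A channel is a completely positive trace preserving map. Banach spaces are real unless otherwise stated.

\begin{Def}
A \emph{kernel} is a continuous real function $K(\rho,\sigma)$ of two states of the same size. It is
\begin{itemize}
\item \emph{invariant} if $K(\rho,\sigma)=K(\rho',\sigma')$ whenever each of the two ordered pairs is the image of the other under a channel;
\item \emph{monotone} if $K(T\rho,T\sigma)\ge K(\rho,\sigma)$ for every channel $T$ with $T\rho,T\sigma\in\cd$;
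\item \emph{of trace type} if $K(P,Q)=\sum_x\kappa(P_x,Q_x)$ on probability vectors, where $\kappa$ is continuous and $1$-homogeneous on $(0,\infty)^2$.
\end{itemize}
\end{Def}

Monotone kernels are invariant. An invariant kernel is constant on the diagonal. It is unchanged by simultaneous unitary conjugation, and by splitting a common direct summand of the two states into proportional copies.

\begin{Def}
A \emph{pair} in a Banach space $X$ consists of maps $\f:\cd\to X$ and $\chi:\cd\to X^*$ such that $K(\rho,\sigma)=\langle\f(\rho),\chi(\sigma)\rangle$ is a kernel. The pair is \emph{admissible} if, for each $\rho$, both maps are bounded on
$$
\{U(\rho\otimes\tau_N)U^*:\ N\ge1,\ U\text{ unitary}\},
$$
and one of the following holds:
\begin{itemize}
\item[(U)] $X$ is uniformly convex;
\item[(R)] $X$ is reflexive, and $\f(\rho\otimes\tau_2)=\f(\rho)$, $\chi(\rho\otimes\tau_2)=\chi(\rho)$ for all $\rho$.
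\end{itemize}
The pair is \emph{bounded}, or $C^1$, if both maps are. The \emph{paired form} of a $C^1$ pair is $g_\rho(A,B)=\langle D_\rho\f(A),D_\rho\chi(B)\rangle$.
\end{Def}

Some condition on $X$ is needed, since every bounded kernel comes from a bounded pair in $\ell^1(\cd)$. We write $\partial_1,\partial_2$ for derivatives in the two arguments of a kernel, so that $g=\partial_1\partial_2K$ on the diagonal. If $K$ is invariant and $\rho_t$ is a curve through $\rho$ with velocity $A$, then
\begin{equation}\label{second}
2K(\rho,\rho)-K(\rho,\rho_t)-K(\rho_t,\rho)=t^2g_\rho(A,A)+o(t^2).
\end{equation}
So if $K$ is monotone, channels contract the quadratic form $g_\rho(A,A)$.

\begin{Def}
Let $X$ and $X^*$ be uniformly convex. For a unit vector $x$ let $Jx$ be the unique unit functional with $\langle x,Jx\rangle=1$. A \emph{dualised pull-back} is the paired form of a $C^1$ pair $(\f,J\circ\f)$, where $\f$ maps $\cd$ into the unit sphere of $X$.
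\end{Def}

Call two sizes \emph{related} if their ratio is a power of $2$. For a class of related sizes, identify $A$ with $A\otimes1_2$ and complete the union of the $M_n$ in the scalar product $n^{-1}\Tr AB^*$. Call the result $\cl$; the real part of the scalar product makes it a real Hilbert space. When we construct pairs satisfying (R), we treat each class separately and take the orthogonal sum. Within a class, finitely many states can always be brought to the same size.

\begin{Ex}\label{amari}
For $\rho\in\cd^1_n$ and $p\ne0,1$ put $\f(\rho)=(n\rho)^p/p$ and $\chi(\rho)=(n\rho)^{1-p}/(1-p)$, with values in $\cl$. This pair is admissible, and its kernel is $\Tr\rho^p\sigma^{1-p}/(p(1-p))$. The pair
$$
\f(\rho)=(n\rho,\,-\Tr\rho\log(n\rho)),\qquad \chi(\rho)=(\log(n\rho),\,1)
$$
is also admissible, with kernel $\Tr\rho(\log\sigma-\log\rho)$. Thus every WYD metric is the paired form of an admissible pair, not necessarily a bounded one.
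\end{Ex}

\begin{Def}
Let $\rho,\sigma$ have eigenvalues $\alpha_a,\beta_b$ and orthonormal eigenvectors $e_a,e'_b$, and put $U_{ab}=\langle e_a,e'_b\rangle$. The \emph{Nussbaum-Szko\l a distributions} of $(\rho,\sigma)$ are
$$
P^{\rho,\sigma}_{ab}=\alpha_a|U_{ab}|^2,\qquad Q^{\rho,\sigma}_{ab}=\beta_b|U_{ab}|^2,
$$
on the set of indices $(a,b)$ with $U_{ab}\neq0$.
\end{Def}

\section{Monotone metrics and symmetric divergences}

A monotone metric is a family of Riemannian metrics on the $\cd^1_n$ which is contracted by channels. By Petz (1996) these are the positive multiples of
$$
g^f_\rho(A,B)=\Tr A\,c_f(L_\rho,R_\rho)(B),\qquad c_f(x,y)=\frac1{yf(x/y)} .
$$
Here $L,R$ denote left and right multiplication, and $f$ is a positive operator monotone function with $f(x)=xf(1/x)$ and $f(1)=1$. We write $f(0)$ for $f(0^+)$. The functions $c_f$ are exactly the mixtures
\begin{equation}\label{mixture}
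c_f=\int_{[0,1]}c_\la\,dm(\la),\qquad
c_\la(x,y)=\frac{1+\la}2\Big(\frac1{x+\la y}+\frac1{\la x+y}\Big),
\end{equation}
with $m$ a probability measure (Lesniewski and Ruskai (1999), Hansen (2008)).

Put $k_f(x,y)=(x-y)^2c_f(x,y)$ and
$$
S_f(\rho,\sigma)=\Tr(\rho-\sigma)\,c_f(L_\rho,R_\sigma)(\rho-\sigma)
=\sum_{a,b}k_f(\alpha_a,\beta_b)|U_{ab}|^2 .
$$
This divergence does not increase under channels (Petz (1986), Lesniewski and Ruskai (1999)), and $\partial_1\partial_2S_f=-2g^f$ on the diagonal. Let $S_\la$ be the divergence defined by $c_\la$. It is smooth in $(\la,\rho,\sigma)$ for $0\le\la\le1$. We reserve the letter $h$ for $S_1$, which corresponds to the Bures metric.

\begin{Prop}\label{div}
Let $0<\la\le1$.
\begin{itemize}
\item[(i)] $S_\la$ is nonincreasing in $\la$, and $h\le S_\la\le h/\la$. If $f(0)>0$ then $S_f\le2/f(0)$. In particular $h\le4$.
\item[(ii)] There is a function $w_\la$, with $w_1(t)=2/\cosh\pi t$ and $|w_\la|\le\la^{-3/2}w_1$, such that
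$$
S_\la(\rho,\sigma)=\int_\br\|\rho^{\frac12+it}-\sigma^{\frac12+it}\|_2^2\,w_\la(t)\,dt .
$$
\item[(iii)] Take $\partial_1,\partial_2$ in directions $A,B$ with $\pm A\le\rho$ and $\pm B\le\sigma$. Then $S_\la$, $\partial_1S_\la$, $\partial_2S_\la$ and $\partial_1\partial_2S_\la$ are bounded at $(\rho,\sigma)$ by $C/\la$, with $C$ an absolute constant.
\end{itemize}
\end{Prop}

\begin{proof}
(i) The first assertions follow from
$$
c_\la(x,y)=\frac{x+y}{2\big(xy+\la(1+\la)^{-2}(x-y)^2\big)} ,
$$
and the bound on $S_f$ from $k_f(x,y)\le\max(x,y)/f(0)$.

(ii) With $s=\log(x/y)$ one has
$$
\frac{(x-y)^2}{x+\la y}=x+\frac y\la-\frac{(1+\la)^2}{2\la^{3/2}}\,
\frac{\sqrt{xy}}{\cosh\frac12(s-\log\la)},\qquad
\frac1{\cosh(s/2)}=\int_\br\frac{\cos ts}{\cosh\pi t}\,dt .
$$
Symmetrising in $x,y$ gives $(x-y)^2c_\la(x,y)=\int|x^{\frac12+it}-y^{\frac12+it}|^2w_\la(t)\,dt$, where
$$
w_\la(t)=\frac{(1+\la)^3}{4\la^{3/2}}\,\frac{\cos(t\log\la)}{\cosh\pi t}.
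$$
Now put $x=\alpha_a$, $y=\beta_b$ and sum with the weights $|U_{ab}|^2$.

(iii) For complex $|z|,|z'|\le\frac12$ let $L=L_{\rho+zA}$ and $R=R_{\sigma+z'B}$, and put $Z=L_\rho+R_\sigma$. The holomorphic extension of $S_\la$ is
$$
\frac{1+\la}2\big\langle1,(L-R)\big[(L+\la R)^{-1}+(\la L+R)^{-1}\big](L-R)1\big\rangle_{HS}.
$$
The real parts of $L+\la R$ and $\la L+R$ are at least $\la Z/2$. Moreover $\|Z^{-1/2}(L-R)Z^{-1/2}\|\le3$ and $\langle1,Z1\rangle_{HS}=2$. So the extension is bounded by $72/\la$, and Cauchy's estimates apply.
\end{proof}

\section{Uniformly convex spaces}

We use the following known facts. Uniformly convex spaces are reflexive. An $\ell^2$-sum of spaces with a common modulus of convexity is uniformly convex (Day (1941)). If $X$ is uniformly convex, then $X$ and $X^*$ have some type $r\in(1,2]$ (Pisier (1975)). This means that, for independent random signs $\eps_j$,
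\begin{equation}\label{type}
\mathbb E\Big\|\sum_j\eps_jx_j\Big\|\le C\Big(\sum_j\|x_j\|^r\Big)^{1/r}.
\end{equation}
The first lemma is the easy half of Grothendieck's criterion.

\begin{Lem}\label{ladder}
Let $X$ be reflexive, and let $x_j\in X$, $y_l\in X^*$ be bounded sequences with $\langle x_j,y_l\rangle=a$ for $j\le l$ and $\langle x_j,y_l\rangle=b$ for $j>l$. Then $a=b$. If $X$ is uniformly convex, it suffices to have such sequences of every finite length, with a common bound.
\end{Lem}

\begin{proof}
Let $x,y$ be weak cluster points. Then $\langle x_j,y\rangle=a$ for all $j$ and $\langle x,y_l\rangle=b$ for all $l$, so $a=\langle x,y\rangle=b$. In the second case the finite sequences define infinite ones in an ultrapower of $X$ and in its dual. The ultrapower is uniformly convex, hence reflexive.
\end{proof}

The second lemma turns small scalar products into small norms. Factorisation by interpolation goes back to Davis et al.\ (1974), and the spaces used here are the $\theta$-Hilbertian spaces of Pisier (1979).

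\begin{Lem}\label{shrink}
Let $\ca,\cb$ be bounded subsets of a real Hilbert space $(\ch,|\cdot|)$ such that $|\langle a,b\rangle|\le\eps^2$ on $\ca\times\cb$, where $\eps>0$. Let $0<\theta<1$. Then $\ch$ embeds continuously in a Banach space $Y$ and in $Y^*$, the scalar product becoming the duality, so that
$$
\|a\|_Y\le\eps^{1-\theta}|a|^\theta,\qquad\|b\|_{Y^*}\le\eps^{1-\theta}|b|^\theta
$$
on the absolutely convex hulls of $\ca$ and $\cb$. Both $Y$ and $Y^*$ are uniformly convex, with a modulus depending only on $\theta$.
\end{Lem}

\begin{proof}
On the complexification $\ch_\bc$ consider the equivalent norm
$$
N(x)=\max\big(\eps^{-1}\sup_{b\in\cb}|\langle x,b\rangle|,\ \eta|x|\big).
$$
For small $\eta>0$ we have $N\le\eps$ on $\ca$, while the dual norm satisfies $N^*\le\eps$ on $\cb$. Let $Y$ be the complex interpolation space $[(\ch_\bc,N),\ch_\bc]_\theta$, regarded as a real space. Its dual is $[(\ch_\bc,N^*),\ch_\bc]_\theta$, isometrically (Bergh and L\"ofstr\"om (1976), Chapter 4). The estimates follow from $\|x\|_Y\le N(x)^{1-\theta}|x|^\theta$ and its dual version.

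The map $(x,y)\mapsto\frac12(x+y,x-y)$ has norm at most $1$ on the $\ell^\infty$-sum of two copies of any space. It has norm $2^{-1/2}$ on the $\ell^2$-sum of two copies of $\ch_\bc$. Interpolation gives, in $Y$ and in $Y^*$,
$$
\Big\|\frac{x+y}2\Big\|^q+\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2,\qquad q=\frac2\theta ,
$$
which implies the last assertion.
\end{proof}

The third lemma turns a pairing into a duality map. It is close in spirit to the convex extension theorems of Azagra, Le Gruyer and Mudarra (2018).

\begin{Lem}\label{renorm}
Let $Y$ and $Y^*$ be uniformly convex. Let $(x_j)\subset Y$ and $(y_j)\subset Y^*$ be bounded families, over any index set, with $\langle x_j,y_j\rangle=1$. Suppose that for some $c>0$ and $r>1$
$$
0\le\langle x_j,y_l\rangle\le1-c\|x_j-x_l\|^r-c\|y_j-y_l\|^r\qquad\text{for all }j,l.
$$
Then $Y$ has an equivalent norm, uniformly convex together with its dual, in which $\|x_j\|=1$ and $Jx_j=y_j$ for all $j$.
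\end{Lem}

\begin{proof}
Adjoin the couples $(-x_j,-y_j)$. After decreasing $c$, the upper inequality still holds, and $c\|x_j\|^r\le\frac12$, $c\|y_j\|^r\le\frac12$. The function
$$
\Gamma(x)=\sup_l\big(\langle x,y_l\rangle+c\|x-x_l\|^r\big)
$$
is even, convex, coercive and Lipschitz on bounded sets, and $\Gamma(0)\le\frac12$. So $\{\Gamma\le1\}$ is the unit ball of an equivalent norm $N_0$. We have $N_0(x_j)\le1$ by hypothesis, and $N_0^*(y_j)\le1$ because $\langle x,y_j\rangle\le\Gamma(x)$.

The function $\|\cdot\|^r$ is uniformly convex on bounded sets. Hence, if $x,x'$ lie in this ball and $\|x-x'\|\ge\eps$, their midpoint $z$ satisfies $\Gamma(z)\le1-\eta$ with $\eta=\eta(\eps)>0$. By the Lipschitz property $(1+\eta')z$ lies in the ball, for some $\eta'=\eta'(\eps)>0$. Thus $N_0$ is uniformly convex. The same argument in $Y^*$ gives a norm $N_1$ on $Y$ with uniformly convex dual and with $N_1(x_j)\le1$, $N_1^*(y_j)\le1$.

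Put $F_0=\frac12N_0^2$, $G_0=\frac12N_1^2$ and, with a star for the Legendre transform,
$$
F_{k+1}=\tfrac12(F_k+G_k),\qquad G_{k+1}^*=\tfrac12(F_k^*+G_k^*).
$$
By Asplund (1967) both sequences converge to $\frac12N^2$ for an equivalent norm $N$. Moreover $N$ inherits uniform convexity from $N_0$, and $N^*$ inherits it from $N_1^*$. The conditions $F(x_j)\le\frac12$ and $F^*(y_j)\le\frac12$ pass to both kinds of average, since the transform of an average is at most the average of the transforms. They also pass to the limit. So $N(x_j)\le1$ and $N^*(y_j)\le1$, and $\langle x_j,y_j\rangle=1$ forces equality.
\end{proof}

\section{The reduction theorem}

In the next three lemmas $K$ is the kernel of an admissible pair and is assumed invariant. Fix diagonal states $\alpha,\beta\in\cd^1_n$. A \emph{measure} will mean a finitely supported positive measure on $U(n)$. For a probability measure $\mu=\sum_kw_k\delta_{g_k}$ with $w_k>0$ define
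$$
\Phi(\mu)=K\Big(\bigoplus_kw_k\alpha,\ \bigoplus_kw_k\,g_k\beta g_k^*\Big).
$$
By invariance, the order of the atoms and any repetitions among them do not matter.

Write $\mu\approx\mu'$ if the two measures have the same mass and $\Phi(t\mu+\nu)=\Phi(t\mu'+\nu)$ for all $t>0$ and all measures $\nu$ that make the total mass one. This is an equivalence relation, compatible with sums and positive multiples. Since $K$ is continuous, it is preserved under limits in which the number of listed atoms is fixed, the atoms converge, and the weights have positive limits.

A \emph{circle} is a curve $a\mapsto e^{iaE}g$, where $E$ is an orthogonal projection and $g\in U(n)$. Left and right translates of circles are circles.

\begin{Lem}\label{circle}
Let $[a]$ be the unit mass at the point $e^{iaE}g$ of a circle. For all real $a,b$,
\begin{align}
[a+b]+[a-b]&\approx(1+\cos b)[a]+(1-\cos b)[a+\pi],\label{R1}\\
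[a]+[a+\pi]&\approx[0]+[\pi].\label{R2}
\end{align}
\end{Lem}

\begin{proof}
Put $M(\cos b)=\frac12([b]+[-b])$. We first show that, for all real $\theta,\theta'$,
\begin{equation}\label{mid}
M(\cos\theta\cos\theta')\approx\tfrac12M(\cos(\theta+\theta'))+\tfrac12M(\cos(\theta-\theta')).
\end{equation}
Fix $t$ and $\nu$, and let $(\rho,\sigma)$ be the two states which define $\Phi(t\delta_g+\nu)$. Extend $E$ by zero on the summands belonging to $\nu$. Let $N=2^d$. On $(\bc^2)^{\otimes d}$ consider
$$
u_j=Z_j,\qquad v_l=X_1X_2\cdots X_l\qquad(1\le j,l\le d),
$$
where $X_j,Z_j$ are Pauli matrices on the $j$-th factor. Define
$$
\rho_j=e^{-i\theta E\otimes u_j}(\rho\otimes\tau_N)e^{i\theta E\otimes u_j},\qquad
\sigma_l=e^{i\theta'E\otimes v_l}(\sigma\otimes\tau_N)e^{-i\theta'E\otimes v_l}.
$$
Conjugation by $e^{i\theta E\otimes u_j}$ turns these into $\rho\otimes\tau_N$ and $W(\sigma\otimes\tau_N)W^*$, where
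$$
W=(1-E)\otimes1+E\otimes w,\qquad w=e^{i\theta u_j}e^{i\theta'v_l}.
$$
If $e^{i\omega_1},\dots,e^{i\omega_N}$ are the eigenvalues of $w$, diagonalising $w$ gives
$$
K(\rho_j,\sigma_l)=\Phi\Big(\frac tN\sum_k[\omega_k]+\nu\Big).
$$

If $j>l$, then $u_j$ and $v_l$ act on different factors. The eigenvalues are $e^{i(\pm\theta\pm\theta')}$ with equal multiplicities, and $N^{-1}\sum[\omega_k]$ is the right side of \eqref{mid}.

If $j\le l$, then $u_j$, $v_l$ and $iu_jv_l$ are anticommuting self-adjoint unitaries. We have $w=\cos\theta\cos\theta'+iV$ with
$$
V=\sin\theta\cos\theta'\,u_j+\cos\theta\sin\theta'\,v_l+\sin\theta\sin\theta'\,iu_jv_l .
$$
Here $\Tr V=0$ and $V^2=1-\cos^2\theta\cos^2\theta'$. So $N^{-1}\sum[\omega_k]$ is the left side of \eqref{mid}.

The vectors $\f(\rho_j)$ and $\chi(\sigma_l)$ are bounded independently of $d$, and under (R) they do not depend on $d$. Lemma \ref{ladder} now gives \eqref{mid}.

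Relation \eqref{mid} says that $M(\frac{s+s'}2)\approx\frac12M(s)+\frac12M(s')$ for all $s,s'\in[-1,1]$. Hence $M(s)\approx\frac{1+s}2M(1)+\frac{1-s}2M(-1)$, by induction for dyadic $s$ and by continuity for the rest. This is \eqref{R1} for $a=0$. Replacing $g$ by $e^{iaE}g$ gives the general case.

Finally put $\zeta_a=[a]+[a+\pi]$. Taking $b=\pi/2$ in \eqref{R1} gives $\zeta_{a+\pi/2}\approx\zeta_a$. Adding \eqref{R1} at $a$ and at $a+\pi$ gives $\zeta_{a+b}+\zeta_{a-b}\approx2\zeta_a$. So if $\zeta_{a+2b}\approx\zeta_a$ for all $a$, then $2\zeta_{a+b}\approx\zeta_{a+2b}+\zeta_a\approx2\zeta_a$. Therefore \eqref{R2} holds when $a/\pi$ is dyadic, and by continuity for all $a$.
\end{proof}

Every unitary is a product of unitaries acting on a fixed sequence of coordinate planes, and each factor has Euler angles and a phase. Hence there are projections $E_1,\dots,E_L$ such that
$$
\Pi(a_1,\dots,a_L)=e^{ia_1E_1}\cdots e^{ia_LE_L}
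$$
maps the $L$-torus onto $U(n)$. When only one variable moves, $\Pi$ describes a circle. Let $\mathcal Q$ be the complex span of the functions $1$, $g_{ab}$, $\bar g_{ab}$, $g_{ab}\bar g_{cd}$ on $U(n)$.

\begin{Lem}\label{span}
If the measures $\mu,\mu'$ agree on $\mathcal Q$, then $\mu+\xi'=\mu'+\xi$ for some measures $\xi\approx\xi'$.
\end{Lem}

\begin{proof}
The differences $\xi-\xi'$ with $\xi\approx\xi'$ form a real vector space. Linear functionals on finitely supported signed measures are arbitrary functions on $U(n)$. It is therefore enough to show that a function $F$ which annihilates all these differences belongs to $\mathcal Q$. No regularity of $F$ is known in advance.

Restrict $F$ to a circle. By \eqref{R2}, after subtracting a constant we have $F(a+\pi)=-F(a)$. Then \eqref{R1} reads
$$
F(a+b)+F(a-b)=2\cos b\,F(a).
$$
Subtracting a combination of $\cos a$ and $\sin a$, we may assume $F(0)=F(\pi/2)=0$. The remainder is odd about both $0$ and $\pi/2$, so it has period $\pi$, and so it vanishes. Thus the original $F$ is a trigonometric polynomial of degree at most one on every circle.

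It follows that $F\circ\Pi$ is such a polynomial in each variable, and hence is jointly continuous. Since $\Pi$ is a quotient map, $F$ is continuous.

The continuous complex functions of degree at most one on every circle form a closed space, invariant under left and right translations. By the Peter-Weyl theorem it is the closed span of the coefficient spaces of certain irreducible representations. Taking diagonal $E$, we see that each weight $(m_1,\dots,m_n)$ of such a representation satisfies $|\sum_{a\in I}m_a|\le1$ for every set $I$ of indices. So the highest weight is one of
$$
(0,\dots,0),\quad(1,0,\dots,0),\quad(0,\dots,0,-1),\quad(1,0,\dots,0,-1).
$$
The coefficients of these representations lie in $\mathcal Q$.
\end{proof}

It remains to cancel the auxiliary measures $\xi,\xi'$. We shall produce them from a small perturbation of $\mu$ itself.

\begin{Lem}\label{cancel}
If the probability measures $\mu,\mu'$ agree on $\mathcal Q$, then $\Phi(\mu)=\Phi(\mu')$.
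\end{Lem}

\begin{proof}
For $0<\eps<\pi$ let $\mu_\eps$ be the law of $\Pi(a)g$, where $a$ is uniform on $\{0,\eps\}^L$ and $g$ is independent with law $\mu$. Define $\mu'_\eps$ likewise. As $\eps\to0$ we have $\Phi(\mu_\eps)\to\Phi(\mu)$ and $\Phi(\mu'_\eps)\to\Phi(\mu')$. So it suffices to prove $\mu_\eps\approx\mu'_\eps$.

Let $G$ be the union of the supports of all measures equivalent to $\mu_\eps$. By averaging, every finite subset of $G$ lies in the support of a single such measure. Suppose that $G$ contains the points with parameters $0$ and $\eps$ of a circle. By \eqref{R1} it contains those with parameters $\eps/2$ and $\eps/2+\pi$, and by \eqref{R2} it contains the whole circle. Now $G\supset\Pi(\{0,\eps\}^L)g_0$ for any atom $g_0$ of $\mu$. Freeing the $L$ variables one at a time, we get $G=U(n)$. The same holds for $\mu'_\eps$.

The space $\mathcal Q$ is translation invariant, so Lemma \ref{span} gives $\mu_\eps+\xi'=\mu'_\eps+\xi$ with $\xi\approx\xi'$. By the previous paragraph there is $t>0$ such that each of $\mu_\eps,\mu'_\eps$ is equivalent to a measure dominating $t\xi$. The same is then true of every convex combination $\zeta$ of the two. If $0<\eta\le(1-\eta)t$, we can write $(1-\eta)\zeta\approx\eta\xi+\nu$ for some measure $\nu$. Hence
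$$
\eta\mu_\eps+(1-\eta)\zeta\approx\eta(\mu_\eps+\xi')+\nu
=\eta(\mu'_\eps+\xi)+\nu\approx\eta\mu'_\eps+(1-\eta)\zeta .
$$
Finitely many such steps lead from $\mu_\eps$ to $\mu'_\eps$.
\end{proof}

\begin{Thm}\label{reduction}
If the kernel $K$ of an admissible pair is invariant, then for all states $\rho,\sigma$ of the same size
\begin{equation}\label{NS}
K(\rho,\sigma)=K(P^{\rho,\sigma},Q^{\rho,\sigma}).
\end{equation}
\end{Thm}

\begin{proof}
We may assume $\rho=\alpha$ and $\sigma=U\beta U^*$. By Birkhoff's theorem there is a random permutation matrix $\pi$ with $\mathbb E\,\pi_{ab}=|U_{ab}|^2$. Let $s,s'$ be uniformly distributed diagonal sign matrices, independent of each other and of $\pi$. Let $\mu$ be the law of $sUs'$ and $\mu'$ the law of $s\pi s'$. Under both laws
$$
\mathbb E\,g_{ab}=0,\qquad\mathbb E\,g_{ab}\bar g_{cd}=\delta_{ac}\delta_{bd}|U_{ab}|^2 .
$$
Lemma \ref{cancel} gives $\Phi(\mu)=\Phi(\mu')$.

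Each summand in $\Phi(\mu)$ is a multiple of $(s\rho s,s\sigma s)$, so $\Phi(\mu)=K(\rho,\sigma)$. The two states in $\Phi(\mu')$ are diagonal. Their pairs of entries are multiples of the pairs $(\alpha_a,\beta_b)$, and the total coefficient belonging to $(a,b)$ is $|U_{ab}|^2$. Merging these entries gives $\Phi(\mu')=K(P^{\rho,\sigma},Q^{\rho,\sigma})$.
\end{proof}

\begin{Cor}
Let an admissible pair have an invariant kernel which on probability vectors equals $\sum_xP_x^pQ_x^{1-p}/(p(1-p))$, where $p\in[-1,2]\setminus\{0,1\}$. Then
$$
K(\rho,\sigma)=\frac{\Tr\rho^p\sigma^{1-p}}{p(1-p)} .
$$
If the pair is $C^1$, its paired form is the WYD metric. In the same way $\sum_xP_x\log(Q_x/P_x)$ forces $K(\rho,\sigma)=\Tr\rho(\log\sigma-\log\rho)$ and the BKM metric.
\end{Cor}

\begin{Rem}
Uhlmann's fidelity $\Tr|\sqrt\rho\sqrt\sigma|$ violates \eqref{NS}, because the right side is $\Tr\sqrt\rho\sqrt\sigma$. So does the trace distance: for a non-scalar qubit state and its rotation by a small angle $t$, the two sides have orders $t$ and $t^2$. Hence no continuous injective function of either quantity is the kernel of an admissible pair.
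\end{Rem}

For uniformly continuous kernels there is no further obstruction.

\begin{Prop}
Let $K$ be invariant and uniformly continuous in trace norm, with a modulus independent of the size. Then $K$ is the kernel of a bounded admissible pair if and only if \eqref{NS} holds.
\end{Prop}

\begin{proof}
Assume \eqref{NS}. By invariance, $K(P,Q)$ is a function of the probability measure
$$
\zeta=\sum_x\tfrac12(P_x+Q_x)\,\delta_{P_x/(P_x+Q_x)}
$$
on $[0,1]$, which has mean $\frac12$. A coupling $\pi(s,s')$ of two such measures represents them by $(2s\pi,2(1-s)\pi)$ and $(2s'\pi,2(1-s')\pi)$ on a common set. So the function is uniformly continuous for the Kantorovich distance, and it extends to the compact closure of the set of these measures.

The quantities $\Tr\rho^{\frac12+it}\sigma^{\frac12-it}$ satisfy \eqref{NS} and correspond to
$$
2\int s^{\frac12+it}(1-s)^{\frac12-it}\,d\zeta(s).
$$
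These continuous functions determine $\zeta$ on $(0,1)$ by Fourier uniqueness. The mass and the mean then determine the atoms at $0$ and $1$. By the Stone-Weierstrass theorem $K=\sum_jK_j$, where $|K_j|\le C4^{-j}$ and each $K_j$ is the real part of a polynomial in these quantities.

Tensor products of the maps $(n\rho)^{\frac12+it}\in\cl$ realise $K_j$ by a bounded Hilbert space pair satisfying (R). Lemma \ref{shrink}, with $\theta_j$ small enough, reduces the norms of both maps to $O(2^{-j})$. The $\ell^2$-sum of the resulting spaces is reflexive and carries the required pair.
\end{proof}

\section{The characterisation theorems}

Theorem \ref{reduction} is a strong restriction on kernels. Nevertheless it excludes no monotone metric.

\begin{Thm}\label{all}
For every monotone metric $g^f$, the metric $\frac25g^f$ is a dualised pull-back whose kernel is monotone.
\end{Thm}

\begin{proof}
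The divergence $S_f$ may be unbounded. We use a sequence of bounded approximations, passing slowly from one to the next as the two states approach each other.

\medskip\noindent\emph{Step 1. The kernel.}
With $m$ as in \eqref{mixture}, put
$$
S^{(j)}=\int S_{\max(\la,2^{-j})}\,dm(\la),\qquad j\ge0 .
$$
Then $S^{(0)}=h$ and $S^{(j-1)}\le S^{(j)}\le2^jh$. By smoothness in $\la$, we have $\partial_1\partial_2(S^{(j)}-S_f)=O(2^{-j})$ locally uniformly. For $j\ge1$ let $\ell_j=8^j$ and
$$
\psi_j(u)=\frac1{\ell_j}\int_{e^{\ell_j}}^{e^{2\ell_j}}(1-e^{-su})\,\frac{ds}{s^2},\qquad u\ge0 .
$$
These functions are increasing and concave, with $\psi_j(0)=0$ and $\psi_j'(0)=1$. They satisfy
\begin{equation}\label{psi}
\psi_j\le e^{-\ell_j},\qquad|u\psi_j''(u)|\le\frac1{\ell_j},\qquad\psi'_{j+1}(u)\le\psi_j'(2u).
\end{equation}
The last inequality holds because $\psi_j'(u)$ is an average of $e^{-su}$ over the interval of integration, and $e^{\ell_{j+1}}\ge2e^{2\ell_j}$. Define
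\begin{equation}\label{Hj}
H_j=4^j\Big[\psi_j(h+4^{-j}S^{(j)})-\psi_j(h+4^{-j}S^{(j-1)})+\psi_j(h)-\tfrac12\psi_j(2h)\Big]
\end{equation}
and
$$
H=S^{(0)}+\sum_{j\ge1}H_j,\qquad K=1-H/5 .
$$
Since $0\le H_j\le2\cdot4^je^{-\ell_j}$, the series converges uniformly and $h\le H\le5$. Also $H=0$ on the diagonal.

\medskip\noindent\emph{Step 2. Monotonicity.}
Regard a partial sum of $H$ as a function of independent variables $h,S^{(0)},S^{(1)},\dots$ on the convex cone $0\le S^{(j)}\le2^jh$. On this cone all four arguments of $\psi_j$ in \eqref{Hj} lie in $[h,2h]$.

By \eqref{psi}, the derivative in $S^{(j)}$ is at least $\psi_j'(2h)-\psi_{j+1}'(h)\ge0$. For $j=0$ the first term is replaced by $1$, and for the last variable the second term is absent. The derivative of $4^{-j}H_j$ in $h$ is
$$
\big[\psi_j'(h+4^{-j}S^{(j)})-\psi_j'(2h)\big]+\big[\psi_j'(h)-\psi_j'(h+4^{-j}S^{(j-1)})\big]\ge0 .
$$
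A channel increases none of the variables. So it does not increase $H$, and $K$ is monotone.

\medskip\noindent\emph{Step 3. Mixed derivatives.}
Let $u$ be one of the four arguments in \eqref{Hj}. By Proposition \ref{div}(ii) it is an integral of $\|\rho^{\frac12+it}-\sigma^{\frac12+it}\|_2^2$ against a weight between $0$ and $2w_1$, since $4^{-j}2^{3j/2}\le1$. Thus $u=|v(\rho)-v(\sigma)|^2$ for a smooth map $v$ into a Hilbert space, whose derivative is locally bounded independently of $j$. In particular $\partial_1u\,\partial_2u=O(u)$ and $\partial_1\partial_2u=O(1)$. From \eqref{psi} and $h\le u\le2h$ we get
$$
\partial_1\partial_2\psi_j(u)=\psi_j'(u)\,\partial_1\partial_2u+\psi_j''(u)\,\partial_1u\,\partial_2u
=\psi_j'(h)\,\partial_1\partial_2u+O(1/\ell_j).
$$
Combining the four terms we find, locally uniformly,
\begin{equation}\label{small}
\partial_1\partial_2H_j=\psi_j'(h)\,\partial_1\partial_2(S^{(j)}-S^{(j-1)})+O(4^j/\ell_j)=O(2^{-j}).
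\end{equation}
On the diagonal $u$ and its first derivatives vanish, so there $\partial_1\partial_2H_j=\partial_1\partial_2(S^{(j)}-S^{(j-1)})$ exactly.

\medskip\noindent\emph{Step 4. The space.}
For $u$ as above and $s>0$, the kernel $e^{-su}$ is positive definite (Schoenberg (1938)). So $\psi_j(\infty)-\psi_j(u)$ is a smooth positive definite kernel, and it equals $\langle e(\rho),e(\sigma)\rangle$ for a smooth map $e$ into a Hilbert space. We have
$$
|e(\rho)|^2\le e^{-\ell_j},\qquad|e(\rho)-e(\sigma)|^2=2\psi_j(u)\le4h .
$$
Take the direct sum of the four maps and of a constant, with the weights and signs dictated by \eqref{Hj}. This gives $-H_j(\rho,\sigma)=\langle a_j(\rho),b_j(\sigma)\rangle$, with
\begin{equation}\label{aj}
|a_j(\rho)|\le2^{j+1}e^{-\ell_j/2},\qquad|a_j(\rho)-a_j(\sigma)|\le2^{j+2}\sqrt h,
\end{equation}
and the same bounds for $b_j$. States of different sizes are sent to orthogonal subspaces.

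For a compact set $F\subset\cd$, let $\ca_j(F)$ consist of all the values $a_j(\rho)$, $\rho\in\cd$, together with the derivatives $D_\rho a_j(A)$ for $\rho\in F$ and $\|A\|_2\le1$. Define $\cb_j(F)$ likewise. By \eqref{small} and \eqref{aj}, the scalar products between these two sets have modulus at most $2^{-j/2}$ once $j$ is large. For empty $F$ this holds for all $j$. We can therefore choose compact sets $F_j$ for which the bound holds, in such a way that every compact set lies in $F_j$ for large $j$.

Apply Lemma \ref{shrink} to $\ca_j(F_j)$ and $\cb_j(F_j)$, with $\eps=2^{-j/4}$ and $\theta=1/8$. In the resulting space $Y_j$,
$$
\|a_j(\rho)\|\le C2^{-3j/32},\qquad\|a_j(\rho)-a_j(\sigma)\|\le C2^{-3j/32}h^{1/16},
$$
with an absolute constant $C$, and $\|D_\rho a_j\|=O(2^{-3j/32})$ locally uniformly. The same holds for $b_j$ in $Y_j^*$.

Finally $h=4-2\langle v(\rho),v(\sigma)\rangle$, where $v(\rho)$ is the function $t\mapsto\rho^{\frac12+it}$ in $L^2(w_1dt;M_n)$. Put
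$$
\f=5^{-1/2}(1,\sqrt2\,v,a_1,a_2,\dots),\qquad\chi=5^{-1/2}(1,\sqrt2\,v,b_1,b_2,\dots),
$$
using orthogonal copies of the first two coordinates for different sizes. These are bounded $C^1$ maps into an $\ell^2$-sum $Y$ and its dual, both uniformly convex by Day's theorem. Their kernel is $K$. By Step 3 the series for their paired form telescopes to $-\frac15\partial_1\partial_2S_f=\frac25g^f$.

For states of the same size we have $K\ge0$ and
$$
1-K\ge h/5\ge c\|\f(\rho)-\f(\sigma)\|^{16}+c\|\chi(\rho)-\chi(\sigma)\|^{16}.
$$
For different sizes the pairing is zero, so the hypothesis of Lemma \ref{renorm} holds for all states once $c$ is small. That lemma supplies a norm in which $\|\f\|=1$ and $\chi=J\circ\f$.
\end{proof}

\begin{Rem}
Hilbert spaces would not suffice. Suppose that $\gamma g^f$ is a dualised pull-back from a Hilbert space, with invariant kernel. On probability vectors $g^f$ is the Fisher metric, whose geodesic distance is $2\arccos\sum\sqrt{P_xQ_x}$. Theorem \ref{reduction} then gives
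$$
\|\f(\rho)-\f(\sigma)\|=\|\f(P^{\rho,\sigma})-\f(Q^{\rho,\sigma})\|
\le2\sqrt\gamma\,\arccos\Tr\sqrt\rho\sqrt\sigma .
$$
So $g^f$ is dominated by the Wigner-Yanase metric ($p=\frac12$). This excludes the BKM and RLD metrics.
\end{Rem}

For kernels of trace type, the possible geometry of the space is decided by the behaviour of $f$ at the origin.

\begin{Thm}\label{trace}
Let $g^f$ be a monotone metric.
\begin{itemize}
\item[(a)] A positive multiple of $g^f$ is the paired form of a bounded admissible $C^1$ pair with invariant kernel of trace type if and only if $f(0)>0$.
\item[(b)] The following are equivalent:
\begin{itemize}
\item[(i)] there is a pair as in (a) in a uniformly convex space;
\item[(ii)] a positive multiple of $g^f$ is a dualised pull-back with monotone kernel of trace type;
\item[(iii)] $f(0)>0$, and $f(x)-f(0)=O(x^\delta)$ as $x\to0^+$ for some $\delta>0$.
\end{itemize}
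\end{itemize}
\end{Thm}

\begin{proof}
Clearly (ii) implies (i).

\medskip\noindent\emph{Necessity in (a).}
Let the paired form be $\gamma g^f$. By Theorem \ref{reduction},
$$
K(\rho,\sigma)=\sum_{a,b}\kappa(\alpha_a,\beta_b)|U_{ab}|^2 .
$$
Let $\rho={\rm diag}(x,y)$ and let $\rho_t$ be its conjugate by the rotation matrix of angle $t$. The velocity $A$ of this curve satisfies $g^f_\rho(A,A)=2k_f(x,y)$. So \eqref{second} yields
\begin{equation}\label{kappa}
\gamma k_f(x,y)=\kappa(1,1)(x+y)-\kappa(x,y)-\kappa(y,x),
\end{equation}
first for $x+y=1$ and then, by homogeneity, for all $x,y>0$. For $x+y=1$ the right side is a difference of two values of $K$, so it is bounded. The left side tends to $\gamma/f(0)$ as $x\to0$. Hence $f(0)>0$.

\medskip\noindent\emph{(i) implies (iii).}
Let $x>0$ be small and put $M=\lfloor1/(8x)\rfloor$. We use the outcomes $(j,\pm)$, $1\le j\le M$, and one more outcome which takes the remaining mass. For $\eps\in\{+,-\}^M$, let $P^\eps$ give mass $x$ to each $(j,\eps_j)$ and mass $x/2$ to each $(j,-\eps_j)$. Let $Q^j$ give mass $\frac12$ to $(j,+)$ and mass $x$ to each of the other $2M-1$ outcomes $(l,\pm)$. Then $K(P^\eps,Q^j)=C_x+\eps_j\Delta/2$, where $C_x$ depends neither on $\eps$ nor on $j$, and
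$$
\Delta=\kappa(x,\tfrac12)-\kappa(\tfrac x2,\tfrac12)+\kappa(\tfrac x2,x)-\kappa(x,x)
=\tfrac12\big(\kappa(2x,1)-\kappa(x,1)\big)+O(x).
$$
Averaging over $\eps$ and using \eqref{type} in $X^*$,
$$
\frac{M|\Delta|}2=\Big|\mathbb E\Big\langle\f(P^\eps),\sum_j\eps_j\chi(Q^j)\Big\rangle\Big|\le CM^{1/r}.
$$
So $\kappa(2x,1)-\kappa(x,1)=O(x^\delta)$ with $\delta=1-1/r$. Exchanging the two arguments and using the type of $X$, we get the same estimate for $\kappa(1,\cdot)$. By \eqref{kappa}, $k_f(2x,1)-k_f(x,1)=O(x^\delta)$. Summing over $x/2,x/4,\dots$ gives
$$
\frac{(1-x)^2}{f(x)}-\frac1{f(0)}=O(x^\delta),
$$
and (iii) follows.

\medskip\noindent\emph{Sufficiency in (a).}
Let $f(0)>0$ and put $K=1-\frac12f(0)S_f$. This kernel is nonnegative, monotone and of trace type, and $\partial_1\partial_2K=f(0)g^f$ on the diagonal. By \eqref{mixture},
$$
\frac1{f(0)}=\int\frac{(1+\la)^2}{2\la}\,dm(\la).
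$$
So $m(\{0\})=0$, and the numbers
$$
\eta_j=\int_{I_j}\frac{dm(\la)}\la,\qquad I_j=(2^{-j},2^{1-j}],\quad j\ge1,
$$
have a finite sum. We omit the indices with $\eta_j=0$. Put $W_j=\int_{I_j}w_\la\,dm$, so that $|W_j|\le2^{j/2}\eta_jw_1$. In $L^2(|W_j|dt;\cl\oplus\br)$ define
$$
a_j(\rho)=\sqrt2\,\big((n\rho)^{\frac12+it},\,1\big),\qquad
b_j(\rho)=\sqrt2\,{\rm sgn}\,W_j(t)\,\big((n\rho)^{\frac12+it},\,-1\big).
$$
These maps are unchanged by $\rho\mapsto\rho\otimes\tau_2$, and $\langle a_j(\rho),b_j(\sigma)\rangle=-\int_{I_j}S_\la(\rho,\sigma)\,dm$.

Let $\ca_j$ consist of all $a_j(\rho)$ and all $D_\rho a_j(A)$ with $\pm A\le\rho$, and define $\cb_j$ likewise. We have $|a_j(\rho)-a_j(\sigma)|^2\le2^{1+j/2}\eta_jh$. Together with Proposition \ref{div}(iii) for $\la=1$, this shows that the elements of $\ca_j$ and $\cb_j$ have norm at most $C2^{j/4}\eta_j^{1/2}$. By the same proposition, the scalar products between the two sets have modulus at most $C\eta_j$. Lemma \ref{shrink} with parameter $\theta_j$ gives a space $Y_j$ in which
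\begin{equation}\label{Yj}
\begin{aligned}
\|a_j(\rho)\|+\|D_\rho a_j(A)\|&\le C\eta_j^{1/2}2^{j\theta_j/4}\qquad(\pm A\le\rho),\\
\|a_j(\rho)-a_j(\sigma)\|&\le C\eta_j^{1/2}2^{j\theta_j/4}h^{\theta_j/2}.
\end{aligned}
\end{equation}
The same holds for $b_j$ in $Y_j^*$.

Choose $\theta_j=1/(j+1)$. The bounds in \eqref{Yj} are then square summable. So
$$
\f=\big(1,\sqrt{f(0)/2}\,(a_j)_j\big),\qquad\chi=\big(1,\sqrt{f(0)/2}\,(b_j)_j\big)
$$
is a bounded $C^1$ pair in a reflexive $\ell^2$-sum. It satisfies (R) and has kernel $K$.

\medskip\noindent\emph{(iii) implies (ii).}
We may assume $\delta<1$. With $x=2^{1-j}$, formula \eqref{mixture} gives
\begin{equation}\label{eta}
\frac1{f(0)}-\frac1{f(x)}\ge\frac12\int_{I_j}\Big(\frac1\la-\frac1{x+\la}\Big)dm(\la)\ge\frac{\eta_j}4 .
\end{equation}
Hence $\eta_j=O(2^{-j\delta})$, and we may repeat the last construction with $\theta_j=\delta$ for all $j$. The $\ell^2$-sum and its dual are now uniformly convex. By \eqref{Yj}, the increments of $\f$ and $\chi$ are at most $Ch^{\delta/2}$, while $1-K\ge\frac12f(0)h$. States of related sizes can be brought to the same size, and for unrelated sizes the pairing is zero. Lemma \ref{renorm}, with $r=2/\delta$, completes the proof.
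\end{proof}

\section{Concluding remarks}

Condition (iii) of Theorem \ref{trace} holds for the WYD metrics with $0<p<1$. It also holds for the power means
$$
f(x)=\Big(\frac{1+x^{1/\nu}}2\Big)^\nu,\qquad1\le\nu\le2,
$$
which join the Bures metric to the Wigner-Yanase metric. For $\nu<2$ these cannot be paired by scalar functions, yet they are dualised pull-backs of trace type. The metrics in part (a) are the regular metrics of Hansen (2008), and they form a strictly larger class. Indeed, if $dm$ is proportional to $d\la/\log^2(e/\la)$, then $\eta_j$ has order $j^{-2}$. So $f(0)>0$, while \eqref{eta} rules out every H\"older exponent.

The proof also accounts for the exponent in the Amari embedding. For the WYD metric with $0<p<\frac12$, the difference $f(x)-f(0)$ has exact order $x^p$. If this metric comes from a pair as in Theorem \ref{trace}(a), and both $X$ and $X^*$ have type $r$, it follows that $r\le1/(1-p)$. This is precisely the exponent of the dual of $L^{1/p}$.

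For $p\in[-1,0]\cup[1,2]$ one has $f(0)=0$. So the failure of the $L^{1/p}$ construction in this range cannot be repaired by any bounded admissible $C^1$ pair with invariant kernel of trace type. Once the trace form is given up, Theorem \ref{all} repairs it within uniformly convex spaces. Our spaces come from interpolation and renorming, and we do not construct the embedding into Zygmund spaces conjectured by Gibilisco and Isola (2004).

\section*{References}

\quad Asplund, E. (1967). Averaged norms, {\it Israel Journal of Mathematics}, {\bf 5}, 227--233.

Azagra, D., Le Gruyer, E. and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, {\it Journal of Functional Analysis}, {\bf 274}, 3003--3032.

Bergh, J. and L\"ofstr\"om, J. (1976). {\it Interpolation Spaces}, Springer-Verlag, Berlin.

Davis, W.J., Figiel, T., Johnson, W.B. and Pe\l czy\'nski, A. (1974). Factoring weakly compact operators, {\it Journal of Functional Analysis}, {\bf 17}, 311--327.

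Day, M.M. (1941). Some more uniformly convex spaces, {\it Bulletin of the American Mathematical Society}, {\bf 47}, 504--507.

Farah, I., Hart, B. and Sherman, D. (2013). Model theory of operator algebras I: stability, {\it Bulletin of the London Mathematical Society}, {\bf 45}, 825--838.

Fuglede, B. (2005). Spirals in Hilbert space: with an application in information theory, {\it Expositiones Mathematicae}, {\bf 23}, 23--45.

Gibilisco, P. and Isola, T. (1999). Connections on statistical manifolds of density operators by geometry of noncommutative $L^p$-spaces, {\it Infinite Dimensional Analysis, Quantum Probability and Related Topics}, {\bf 2}, 169--178.

Gibilisco, P. and Isola, T. (2004). On the characterisation of paired monotone metrics, {\it Annals of the Institute of Statistical Mathematics}, {\bf 56}, 369--381 [math/0303059].

Grasselli, M.R. (2004). Duality, monotonicity and the Wigner-Yanase-Dyson metrics, {\it Infinite Dimensional Analysis, Quantum Probability and Related Topics}, {\bf 7}, 215--232 [math-ph/0212022].

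Grothendieck, A. (1952). Crit\`eres de compacit\'e dans les espaces fonctionnels g\'en\'eraux, {\it American Journal of Mathematics}, {\bf 74}, 168--186.

Hansen, F. (2008). Metric adjusted skew information, {\it Proceedings of the National Academy of Sciences of the USA}, {\bf 105}, 9909--9916 [math-ph/0607049].

Hasegawa, H. and Petz, D. (1997). Non-commutative extension of information geometry II, {\it Quantum Communication, Computing and Measurement}, 109--118, Plenum Press, New York.

Hein, M. and Bousquet, O. (2005). Hilbertian metrics and positive definite kernels on probability measures, {\it Proceedings of AISTATS 2005}, 136--143.

Jen\v cov\'a, A. (2003). Flat connections and Wigner-Yanase-Dyson metrics, {\it Reports on Mathematical Physics}, {\bf 52}, 331--351 [math-ph/0307057].

Lesniewski, A. and Ruskai, M.B. (1999). Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, {\it Journal of Mathematical Physics}, {\bf 40}, 5702--5724.

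Marcolino Nhany, J.L. (1997). La stabilit\'e des espaces $L^p$ non-commutatifs, {\it Mathematica Scandinavica}, {\bf 81}, 212--218.

Nussbaum, M. and Szko\l a, A. (2009). The Chernoff lower bound for symmetric quantum hypothesis testing, {\it Annals of Statistics}, {\bf 37}, 1040--1057.

Petz, D. (1986). Quasi-entropies for finite quantum systems, {\it Reports on Mathematical Physics}, {\bf 23}, 57--65.

Petz, D. (1996). Monotone metrics on matrix spaces, {\it Linear Algebra and its Applications}, {\bf 244}, 81--96.

Pisier, G. (1975). Martingales with values in uniformly convex spaces, {\it Israel Journal of Mathematics}, {\bf 20}, 326--350.

Pisier, G. (1979). Some applications of the complex interpolation method to Banach lattices, {\it Journal d'Analyse Math\'ematique}, {\bf 35}, 264--281.

Schoenberg, I.J. (1938). Metric spaces and positive definite functions, {\it Transactions of the American Mathematical Society}, {\bf 44}, 522--536.

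\end{document}
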